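\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calE}{\mathcal{E}}

\begin{document}
\title{On Random Tree Codes Under a Symmetry Condition:\\
An Elementary Proof of the Almost--Sure Coding Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav showed that, for a memoryless source and finite alphabets, a random tree code drawn from the optimum output distribution achieves the distortion--rate function almost surely on each input sequence, provided that the distortion of a random reproduction letter has the same distribution for all source letters. His proof rests on the free energy formula for directed polymers. We give a short, self--contained proof, in which the distribution function of the minimum distortion is compared with a single Gaussian curve by induction on the depth of the tree. At positive rates, the proof also covers the input that is worst for the code drawn.

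\vspace{0.3cm}
\noindent
{\bf Index Terms:} tree coding, rate--distortion theory, directed polymer, ground state, branching random walk, subsolution.
\end{abstract}

\section{Introduction}

Coding theorems for tree codes with a fidelity criterion go back to Jelinek \cite{Jelinek69} and Gallager \cite{Gallager74}, whose arguments apply to symmetric sources, and to Davis and Hellman \cite{DH75}, who handled general memoryless sources. These theorems bound the average distortion. Merhav \cite{Merhav08} obtained an almost--sure statement for each individual input, assuming finite alphabets and a symmetry condition on the optimum random coding distribution. He identified the distortion of the best codeword with the ground--state energy of a directed polymer in a random medium (DPRM), and then applied the free energy theorem of Buffet, Patrick and Pul\'e \cite{BPP93}, which carries the probabilistic difficulty. The same quantity is the minimum of a branching random walk, whose growth rate was found by Hammersley \cite{Hammersley74}, Kingman \cite{Kingman75} and Biggins \cite{Biggins76}.

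The purpose of this note is to prove Merhav's theorem without these results or the tools behind them. The distribution function of the minimum distortion obeys a one--step recursion. When the target distortion exceeds the claimed limit, the linear part of this recursion amplifies {\it every} exponential $e^{\beta u}$ with $\beta\ge0$; this merely restates the formula for the limit. The left half of a wide Gaussian curve looks locally like such an exponential, because
$$e^{-\delta(u+\xi)^2}=e^{-\delta u^2}\cdot e^{-2\delta u\xi}\cdot e^{-\delta\xi^2}$$
and the last factor is close to one for bounded $\xi$ and small $\delta$. Hence the Gaussian is amplified too, and a small multiple of it is not decreased by the full recursion. Its tail is also thin enough to be cut off at negligible cost. An induction then shows that good codewords exist.

No large deviations lower bound, change of measure, survival criterion, martingale or second moment is involved in this argument, and the critical temperature never has to be located. At positive rates, and under the same symmetry condition, the argument also yields a little more than is stated in \cite{Merhav08}: the largest distortion over all inputs has the same almost--sure limit.

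Section 2 fixes the notation and reviews the earlier methods, including the ingredients that we borrow. Section 3 contains the theorem and its complete proof, and Section 4 summarizes.

\section{Notation Conventions and Background}
\subsection{Notation Conventions}

The source alphabet $\calX$ and the reproduction alphabet $\calY$ are finite. Distributions $P$ on $\calX$ and $Q$ on $\calY$ have letter probabilities $p(x)$ and $q(y)$. Boldface letters, such as $\bx$, stand for finite or infinite sequences. We write $\bE\{\cdot\}$ for expectation, $I(\cdot\,;\cdot)$ for mutual information in nats, and RV for random variable.

\subsection{Background}
\label{back}

Take a rooted tree in which every node has $d$ children, and attach to its branches independent copies of a bounded RV $\varepsilon\ge0$, called energies. The energy $\calE(\bw)$ of a walk $\bw=(j_1,\ldots,j_n)\in\{1,\ldots,d\}^n$ from the root is the sum of the energies of its branches. This is the DPRM on a tree. Its ground--state energy and partition function are
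$$M_n=\min_{\bw}\calE(\bw),\qquad Z_n(\beta)=\sum_{\bw}e^{-\beta\calE(\bw)},$$
with $M_0=0$. Put $R=\ln d$ and\footnote{The supremum is finite, since $-\phi(\beta)\le\bE\{\varepsilon\}$ by Jensen's inequality. It is written as a maximum in \cite{Merhav08}. We do not assume that it is attained; for example, it is not when $d=2$ and $\varepsilon$ is uniform on $\{0,1\}$.}
\begin{equation}
\label{D0}
\phi(\beta)\dfn\frac{R+\ln\bE\{e^{-\beta\varepsilon}\}}{\beta},\qquad
D_0(R)\dfn\sup_{\beta>0}\,[-\phi(\beta)].
\end{equation}
In this setting, the theorem of Hammersley, Kingman and Biggins says that $M_n/n\to D_0(R)$ almost surely; see \cite[Section 2]{Shi11} for an exposition. We shall prove this rather than quote it. The lower bound on $M_n$ is a union bound. The difficulty is to show that a walk of low energy exists, and there are four main ways of doing so.

The first, which is the shortest that we know in the literature, uses the lower bound in Cram\'er's theorem to find a block length for which the expected number of good walks exceeds one. Good blocks form a supercritical branching process, which survives with positive probability, and a zero--one argument concludes \cite{Biggins77},\cite[Section 3]{LP92}. This proof relies on two separate theorems. One is the survival criterion. The other is Cram\'er's bound, whose usual proof requires a tilted measure, a law of large numbers, and a separate case when no suitable tilt exists. The second way is to show that the martingale $Z_n(\beta)/\bE\{Z_n(\beta)\}$ has a positive limit for $\beta$ below a critical value \cite{BPP93},\cite{Lyons97}, and to deduce the ground state from this. The third is a second moment calculation for walks that stay below a barrier \cite{Zeitouni}.

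The fourth way, to which our proof belongs, studies the recursion for the distribution of $M_n$. This recursion was used by Hammersley \cite{Hammersley74} and by Bramson and Zeitouni \cite{BZ09}, and its finite--temperature form is the traveling wave equation of Derrida and Spohn \cite{DS88}. Bounding such a recursion from below by a {\it subsolution}, a function that the recursion does not decrease, is a classical method in the theory of spreading speeds; see Weinberger \cite{Weinberger82}. Typical subsolutions there are compactly supported and tuned to a particular exponent, such as an arch of a damped sine or the positive part of a combination of three exponentials (see \cite{XLR20} for both). The step that we believe to be new in this problem is the use of a Gaussian, which needs no such tuning, together with the additive correction in (\ref{comp}) below, which replaces compact support. The subsequent step, in which independent subtrees raise a positive probability to nearly one, is standard (e.g., \cite{McDiarmid95}).

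\section{Main Result}

Let $P$ be a discrete memoryless source and let $\rho:\calX\times\calY\to[0,\infty)$ be a distortion function. The distortion--rate function is
\begin{equation}
\label{DR}
D(R)=\min\big\{\bE\{\rho(X,V)\}:\ I(X;V)\le R\big\},
\end{equation}
where $X\sim P$ and the minimum is over test channels $W(y|x)$ with output $V\in\calY$.

The ensemble is that of \cite{Merhav08}. Fix a positive integer $d$, the rate $R=\ln d$, and a distribution $Q$ on $\calY$. Each branch $(j_1,\ldots,j_t)$ of the infinite $d$--ary tree receives a letter $Y_{j_1,\ldots,j_t}$, drawn independently from $Q$. Given $n$ input letters, the encoder spends $nR$ nats to describe a walk that attains
$$M_n(\bx)\dfn\min_{j_1,\ldots,j_n}\sum_{t=1}^n\rho(x_t,Y_{j_1,\ldots,j_t}),$$
and the decoder reads off the letters along that walk. The symmetry condition of \cite{Merhav08} is the following.

\medskip
\noindent
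{\it For $Y\sim Q$, the law of $\rho(x,Y)$ does not depend on $x\in\calX$.}
\medskip

\noindent
Let $\varepsilon$ have this common law, and define $D_0(R)$ by (\ref{D0}).

\medskip
\noindent
{\bf Theorem.} {\it Suppose that $Q$ satisfies the symmetry condition.
\begin{itemize}
\item[(a)] For every sequence $\bx=(x_1,x_2,\ldots)$, we have $M_n(\bx)/n\to D_0(R)$ almost surely. If $d\ge2$, then also $\max_{\bx\in\calX^n}M_n(\bx)/n\to D_0(R)$ almost surely.
\item[(b)] If, in addition, $Q$ is the output distribution of a test channel that attains the minimum in (\ref{DR}), then $D_0(R)=D(R)$.
\end{itemize}}

We begin with part (a). For a fixed input, the branch distortions are independent copies of $\varepsilon$. Thus $M_n(\bx)$ is the ground--state energy $M_n$ of Subsection \ref{back}, and its law does not depend on $\bx$. If $d=1$, then $D_0(0)=\bE\{\varepsilon\}$ (use Jensen's inequality and let $\beta\to0$), and the claim is the strong law of large numbers. Assume therefore that $d\ge2$. For a real number $D$, set
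$$\xi\dfn D-\varepsilon,\qquad m(\beta)\dfn d\cdot\bE\{e^{\beta\xi}\},$$
so that $m(0)=d$ and $m(\beta)=e^{\beta[D+\phi(\beta)]}$ for $\beta>0$.

\medskip
\noindent
{\it The lower bound.} If $D<D_0(R)$, then $m(\beta)<1$ for some $\beta>0$. By Markov's inequality,
$$\Pr\{M_n\le nD\}\le e^{\beta nD}\bE\{Z_n(\beta)\}=m(\beta)^n.$$
Applying the Borel--Cantelli lemma along a sequence $D\uparrow D_0(R)$, we get, for each $\bx$,
\begin{equation}
\label{lower}
\liminf_{n\to\infty}\frac{M_n(\bx)}{n}\ge D_0(R)\quad\mbox{almost surely.}
\end{equation}

\medskip
\noindent
{\it The recursion.} Now let $D>D_0(R)$, and put $F_n(u)\dfn\Pr\{M_n\le nD+u\}$. Splitting the tree at its root shows that $M_{n+1}$ is the minimum of $d$ independent RV's, each the sum of a copy of $\varepsilon$ and an independent copy of $M_n$. Hence
\begin{equation}
\label{rec}
F_{n+1}(u)=\psi\big(\bE\{F_n(u+\xi)\}\big),\qquad\psi(v)\dfn1-(1-v)^d.
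\end{equation}
Note that $0\le\psi'\le d$ on $[0,1]$.

\medskip
\noindent
{\it A Gaussian subsolution.} Since $m(0)=d$ and $m(\beta)\ge e^{\beta[D-D_0(R)]}$, the continuous function $m$ exceeds one on $[0,\infty)$ and tends to infinity. Its minimum is therefore larger than one. Let $b$ be an upper bound on both $\varepsilon$ and $|\xi|$, and fix $\delta\in(0,1)$ so small that
\begin{equation}
\label{delta}
e^{-\delta b^2}m(\beta)\ge\frac{1}{1-\delta}\qquad\mbox{for all }\beta\ge0.
\end{equation}
Define the nondecreasing function
$$g(u)\dfn\begin{cases}\delta e^{-\delta u^2},&u\le0,\\ \delta,&u>0.\end{cases}$$
We claim that
\begin{equation}
\label{sub}
\psi\big(\bE\{g(u+\xi)\}\big)\ge g(u)\qquad\mbox{for all real }u.
\end{equation}
The left side is nondecreasing in $u$ and the right side is constant for $u\ge0$, so it suffices to consider $u\le0$. Write $v=\bE\{g(u+\xi)\}$. Expanding the square, and using (\ref{delta}) with $\beta=-2\delta u$, gives
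$$dv\ \ge\ d\delta\,\bE\{e^{-\delta(u+\xi)^2}\}\ \ge\ g(u)\,e^{-\delta b^2}m(-2\delta u)\ \ge\ \frac{g(u)}{1-\delta}\ \ge\ \frac{g(u)}{1-g(u)}.$$
Therefore $(1-v)^d\le e^{-dv}\le1/(1+dv)\le1-g(u)$, which is (\ref{sub}).

\medskip
\noindent
{\it The induction.} Fix $s\ge0$. We show that for all $n\ge0$ and all real $u$,
\begin{equation}
\label{comp}
F_n(u)\ge g(u-s)-d^ng(-s).
\end{equation}
For $n=0$, the left side equals one when $u\ge0$, and the right side is nonpositive when $u<0$. If (\ref{comp}) holds for $n$, then (\ref{rec}), the bounds $0\le\psi'\le d$, and (\ref{sub}) give
$$F_{n+1}(u)\ \ge\ \psi\big(\bE\{g(u-s+\xi)\}\big)-d\cdot d^ng(-s)\ \ge\ g(u-s)-d^{n+1}g(-s).$$
This proves (\ref{comp}). Choosing $u=s=s_n\dfn\sqrt{(n+1)R/\delta}$, we obtain
\begin{equation}
\label{pos}
\Pr\{M_n\le nD+s_n\}\ \ge\ \delta\big(1-d^ne^{-\delta s_n^2}\big)\ =\ \delta\Big(1-\frac1d\Big)\ \ge\ \frac{\delta}{2}.
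\end{equation}

\medskip
\noindent
{\it The upper bound.} Let $k=\lceil\sqrt n\,\rceil$. Each of the $d^k$ nodes at depth $k$ is reached with energy at most $kb$, and the subtrees of depth $n$ below these nodes are independent. If one of these subtrees has ground--state energy at most $nD+s_n$, then, energies being nonnegative, $M_n\le M_{n+k}\le nD+s_n+kb$. By (\ref{pos}), this fails with probability at most $(1-\delta/2)^{d^k}$. A union bound over the inputs gives
$$\Pr\Big\{\max_{\bx\in\calX^n}M_n(\bx)>nD+s_n+kb\Big\}\le|\calX|^n\exp\Big\{-\frac{\delta}{2}\cdot2^{\sqrt n}\Big\}.$$
The right side is summable in $n$, and $s_n+kb=O(\sqrt n)$. Applying the Borel--Cantelli lemma along a sequence $D\downarrow D_0(R)$, we get
$$\limsup_{n\to\infty}\ \max_{\bx\in\calX^n}\frac{M_n(\bx)}{n}\le D_0(R)\quad\mbox{almost surely.}$$
Together with (\ref{lower}), this proves both assertions of part (a).

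\medskip
\noindent
{\it Identification of the limit.} Part (b) follows from two standard calculations of rate--distortion theory (cf.\ \cite{Berger71}). Let $W$ attain the minimum in (\ref{DR}) and have output distribution $Q$. For $\beta>0$ and any $x$ with $p(x)>0$, Jensen's inequality gives
$$\ln\bE\{e^{-\beta\varepsilon}\}=\ln\sum_yq(y)e^{-\beta\rho(x,y)}\ge-\sum_{y:\,W(y|x)>0}W(y|x)\left[\ln\frac{W(y|x)}{q(y)}+\beta\rho(x,y)\right].$$
The average of the right side under $P$ is $-I(X;V)-\beta D(R)\ge-R-\beta D(R)$. Thus $-\phi(\beta)\le D(R)$ for all $\beta>0$, that is, $D_0(R)\le D(R)$.

The opposite inequality is Shannon's converse. Fix the code, draw $\bX=(X_1,\ldots,X_n)$ from the source, let $\bV$ be its reproduction, and let $J$ be an independent uniform index in $\{1,\ldots,n\}$. Since $\bV$ takes at most $e^{nR}$ values and the source letters are independent and identically distributed,
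$$nR\ge I(\bX;\bV)\ge\sum_{t=1}^nI(X_t;V_t)=nI(X_J;V_J,J)\ge nI(X_J;V_J).$$
By (\ref{DR}), the mean distortion per letter, $\bE\{\rho(X_J,V_J)\}$, is at least $D(R)$. Averaging over the code gives $\bE\{M_n\}/n\ge D(R)$, and the left side tends to $D_0(R)$ by part (a) and bounded convergence. Hence $D_0(R)=D(R)$, and the theorem is proved. \hfill$\Box$

\section{Conclusion}

For finite alphabets and under the symmetry condition, the achievability part of the almost--sure tree coding theorem comes down to three elementary facts: (i) the recursion for the minimum distortion does not decrease a low, wide Gaussian profile; (ii) an error in the initial condition grows by a factor of at most $d$ per level, which the Gaussian tail absorbs after a shift of order $\sqrt n$; (iii) a few extra levels supply enough independent subtrees to serve all inputs at once, when the rate is positive.

The argument works directly with the ground state, so neither the free energy at positive temperature nor an interchange of limits is needed. We have made no attempt to optimize the lower--order term, or to remove the symmetry condition.

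\end{document}
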